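# Tree-Sparse Model Selection in Noise: Relaxation Gaps and Exact Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** The penalized relaxation of tree-sparse approximation is solved in linear time, but it reaches only those sparsity budgets that lie on the convex hull of the Pareto frontier. For some signals it misses every nontrivial budget. We ask how many consecutive budgets it can miss when an arbitrary signal on a wavelet tree with $N$ nodes is observed in Gaussian noise of variance $\sigma^2$. For penalties up to $\Lambda\sigma^2$, with $(\log N)^6\le\Lambda\le N$, the worst case over signals is
$$\exp\big(\Theta(\sqrt{\log N\,\log\Lambda})\big).$$
The upper bound follows from an anti-concentration inequality for sums of independent random variables. As a consequence, we obtain an exact projection algorithm that runs in time $N^{1+o(1)}$, with high probability, whenever the peak signal-to-noise ratio is $N^{o(1)}$. In this time it computes the entire Pareto frontier.

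## I. Introduction

The large wavelet coefficients of piecewise smooth signals tend to form a connected subtree containing the root of the wavelet tree. Compression, denoising and model-based compressive sensing use this structure by projecting onto such subtrees [2], [4]. For a vector $\mathbf z$ indexed by the nodes, let $w_u=z_u^2$ and $w(S)=\sum_{u\in S}w_u$. The projection with budget $K$ solves
$$F(K)=\max\{w(S): S\text{ a rooted subtree},\ |S|=K\}.\tag{1}$$
Its discrete relaxation replaces the budget by a penalty $\lambda>0$:
$$\max\{r_\lambda(S): S\text{ a rooted subtree}\},\qquad r_\lambda(S)=w(S)-\lambda|S|.\tag{2}$$

Baldassarre, Bhan, Cevher, Kyrillidis and Satpathi [1] obtain (2) as a totally unimodular relaxation of a group-sparse model. They show that it returns only points of the Pareto frontier $(K,F(K))$ on the boundary of its convex hull, and their experiments exhibit missed budgets. They leave open when relaxations give correct solutions, and they set the effect of noise aside.

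Without noise, the failure can be total. On a complete binary tree, put weight one on the leaves and zero elsewhere. The whole tree has average weight above $1/2$, and no other nonempty rooted subtree does. Hence (2) selects everything or nothing.

In this paper we ask how much of this failure survives noise. The signal remains arbitrary, and may be designed with full knowledge of the noise level.

**Previous work.** Problem (2) is solved in time $O(N)$ by pruning [3], [4], and for all penalties in time $O(N\log N)$ by condensing sort and select [5]. Problem (1) is solved on wavelet trees in time $O(NK)$ by dynamic programming [1], [6]. On general trees it is subquadratically equivalent to $(\min,+)$-convolution [7], [8], for which a truly subquadratic algorithm was found recently [9]. Nearly linear time is known for approximate projections [7], and for convolving integer sequences that are close to convex [10]. We know of no almost-linear bound for exact projection of real-valued data.

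Our input model is that of smoothed analysis [11], which was applied to knapsack in [12]. The exchange argument behind our algorithm is adapted from proximity results for knapsack and integer programs [13], [14]. Restricting a convolution to the vicinity of its convex approximation also appears in [10].

The recursion that solves (2) is an inhomogeneous form of the Derrida–Retaux recursion [15], [16] and of parking on trees [17]. Those works treat identically distributed inputs, largely through generating functions, whereas here the signal sets a different law at every node. The idea that disorder smooths out jumps is due to Imry and Ma [18] and Aizenman and Wehr [19].

**Contributions.** We determine the longest possible run of missed budgets, up to the constant in the exponent. For polylogarithmic signal-to-noise ratios it is smaller than every power of $N$, yet it can exceed every power of $\log N$. We then show that the dynamic program of [1], [6] needs to search only a narrow band around the solutions of the relaxation. The width of the band is computed from the data, so the output is always exact and the noise affects only the running time.

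**Paper structure.** Section II gives the definitions. Section III states the bounds on missed budgets, and Section IV the algorithmic consequences. Section V concludes. The appendices contain the two probabilistic arguments and the dynamic program.

## II. Basic Definitions

Fix $D\ge2$. The positive constants $c,C,C_1,\dots$ depend only on $D$, and $N$ is assumed larger than such a constant. Logarithms are natural unless indicated. We abbreviate
$$B=B(N,\Lambda)=\exp\sqrt{\log N\,\log\Lambda}.$$

**Definition 1.** A **wavelet tree** is a rooted tree $\mathcal T$ with $N$ nodes, at most $D$ children per node, and $h\le1+\log_2N$ levels.

This includes complete $D$-ary trees. We write $\mathcal T_u$ for $u$ together with its descendants. A *subtree with top $u$* is a connected subset of $\mathcal T_u$ containing $u$. A *rooted subtree* is either empty or has the root as its top.

A *noisy signal* is $\mathbf z=\mathbf x+\sigma\mathbf g$, where $\mathbf x\in\mathbb R^N$ and $\sigma>0$ are fixed and $\mathbf g$ is standard Gaussian. From now on all $w_u$ are assumed positive, as they are almost surely.

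**Definition 2.** The **gap** $\Delta(\lambda)$ is the difference between the largest and smallest sizes of a solution of (2).

Thus $\Delta(\lambda)$ is the horizontal length of the hull edge of slope $\lambda$. For a noisy signal, almost surely no $\lambda$ has solutions of three different sizes. Three such solutions would impose a linear equation on $\mathbf w$, and the equation is nontrivial because a binary vector is not a proper convex combination of two others. Hence a nonzero gap $\Delta$ means exactly $\Delta-1$ consecutive missed budgets.

Let $V_u(\lambda)$ be the maximum of $r_\lambda$ over subtrees with top $u$. Writing $a^+=\max(a,0)$, we have
$$V_u=w_u-\lambda+\sum_{v\text{ child of }u}V_v^+.\tag{3}$$

**Definition 3.** The **cluster** $\mathcal C_u(\lambda)$ consists of $u$ and the clusters of those children $v$ with $V_v(\lambda)>0$.

The cluster is the smallest subtree attaining $V_u(\lambda)$. The following facts are immediate.

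- **(F1)** $V_u$ is convex and piecewise linear, with integer slopes in $[-|\mathcal T_u|,-1]$. Its right derivative is $-|\mathcal C_u(\lambda)|$. Clusters shrink as $\lambda$ grows.
- **(F2)** If $v\in\mathcal T_u$, then $V_v(\lambda)\le V_u(\lambda)+h\lambda$, since the path from $u$ to $v$ costs at most $h\lambda$.
- **(F3)** Let $t_u>0$ be the zero of $V_u$, and let $e_u$ be the minimum of $t_v$ over $u$ and its ancestors. The smallest and largest solutions of (2) are $S_\lambda=\{u:e_u>\lambda\}$ and $\bar S_\lambda=\{u:e_u\ge\lambda\}$.

Our analysis controls clusters that are large although their value is small.

**Definition 4.** Let $\mu_u>0$ be the solution of $V_u(\mu)=2h\mu$. For $\bar\lambda>0$, the **critical size** is
$$b(\bar\lambda)=\max\{|\mathcal C_u(\mu_u)|:\mu_u\le\bar\lambda\},$$
with $\max\emptyset=0$. We put $s(\bar\lambda)=3(b(\bar\lambda)+2h)$.

## III. Gaps of the Discrete Relaxation

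**Problem 1 (Missed budgets).** Over all signals $\mathbf x$, how large can $\max_{0<\lambda\le\Lambda\sigma^2}\Delta(\lambda)$ be with high probability?

The penalty $\lambda$ is the energy gained per additional coefficient along the hull. So $\Lambda$ bounds the signal-to-noise ratio at the margin of the selection, and places no bound on the signal itself. Our two main results answer Problem 1.

**Theorem 1.** *Let $\mathcal T$ be a wavelet tree and $\Lambda\ge\log N$. For every $\mathbf x$, with probability at least $1-1/N$,*
$$\Delta(\lambda)\le B^C\quad\text{for all }0<\lambda\le\Lambda\sigma^2.$$

**Theorem 2.** *Let $\mathcal T$ be a complete $D$-ary tree and $(\log N)^6\le\Lambda\le N$. There is a signal with $\|\mathbf x\|_\infty\le2\sigma\sqrt\Lambda$ such that, with probability at least $1-1/N$,*
$$\Delta(\lambda)\ge B^c\quad\text{for some }0<\lambda\le\Lambda\sigma^2.$$

**Remark 1.** On complete trees, the gaps are therefore $N^{o(1)}$ for every signal exactly when $\Lambda\le N^{o(1)}$. No bound polynomial in $\Lambda$ and $\log N$ is possible.

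Theorem 2 is proved in Appendix B. Theorem 1 follows from the next proposition, proved in Appendix A, and a deterministic lemma.

**Proposition 1.** *In the setting of Theorem 1, $b(\Lambda\sigma^2)\le B^C$ with probability at least $1-1/N$.*

**Lemma 1.** *Let $0<\lambda\le\bar\lambda$ and $V_u(\lambda)\le h\lambda$. Every subtree $P$ with top $u$ and $r_\lambda(P)\ge-h\lambda$ has at most $s(\bar\lambda)$ nodes.*

*Proof.* Put $\mu=\mu_u<\lambda$ and $b=b(\bar\lambda)$. Evaluating $r_\lambda$ on $\mathcal C_u(\mu)$ gives
$$h\lambda\ge V_u(\lambda)\ge2h\mu-b(\lambda-\mu),$$
so $\lambda-\mu\ge h\lambda/(b+2h)$. On the other hand,
$$(\lambda-\mu)|P|=r_\mu(P)-r_\lambda(P)\le2h\mu+h\lambda\le3h\lambda.\qquad\blacksquare$$

*Proof of Theorem 1.* Each component $P$ of $\bar S_\lambda\setminus S_\lambda$ has a top $u$ with $V_u(\lambda)=r_\lambda(P)=0$, and $S_\lambda\cup P$ solves (2). Two components would give solutions of three sizes, so almost surely there is at most one. Lemma 1 gives $\Delta(\lambda)\le s(\Lambda\sigma^2)$, and Proposition 1 applies. ∎

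## IV. Exact Projections

The *relaxation order* lists the nodes by decreasing $e_u$, with ties broken arbitrarily. Let $\lambda_K$ be the value $e_u$ of the $K$th node. It is the slope of the hull over $[K-1,K]$.

**Theorem 3.** *There is a deterministic algorithm that, given $\mathbf z$ on a wavelet tree and a budget $K$, computes $F(K')$ for all $K'\ge K$. It uses $O(NhW)$ arithmetic operations and comparisons, where*
$$W=2s(\lambda_K)^2+\max_{0<\lambda\le\lambda_K}\Delta(\lambda).$$
*An optimal support for any such $K'$ can then be read off in time $O(K')$.*

*For a noisy signal and $\Lambda\ge\log N$, with probability at least $1-1/N$, the running time is at most $NB^C$ for every $K$ with $\lambda_K\le\Lambda\sigma^2$.*

The proof is given in Appendix C. The algorithm does not use $\mathbf x$, $\sigma$ or $\Lambda$. The condition on $\lambda_K$ holds as soon as the budget can accommodate the very large coefficients.

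**Corollary 1.** *Let $\Lambda\ge36\log N$, and suppose that all nodes with $|x_u|>\sigma\sqrt\Lambda/2$ lie in a rooted subtree with $K_0<N$ nodes. Given $\mathbf z$ and $K_0$, the entire Pareto frontier is computed in time $N(K_0+1)B^C$ with probability at least $1-2/N$. In particular, the time is $N^{1+o(1)}$ if $\|\mathbf x\|_\infty\le\sigma N^{o(1)}$.*

*Proof.* Call this subtree $S$. With probability at least $1-1/N$ we have $\|\mathbf g\|_\infty\le3\sqrt{\log N}$, and then $w_u\le\Lambda\sigma^2$ outside $S$. For $\lambda=\lambda_{K_0+1}$, the set $\bar S_\lambda\setminus S$ is nonempty. It has $r_\lambda\ge0$, because $\bar S_\lambda\cap S$ is feasible in (2). Hence $\lambda\le\Lambda\sigma^2$. Use Theorem 3 for budgets above $K_0$, and the ordinary dynamic program for the others. ∎

## V. Conclusions

On a wavelet tree, noise of subpolynomial relative strength leaves only subpolynomial gaps between the budgets reached by the relaxation, whatever the signal. These gaps can be filled exactly in almost-linear time. The results are asymptotic, and we have not tried to make the constants practical.

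Two questions remain. Our bounds on the gaps are not shown to match for $\Lambda<(\log N)^6$. Also, the proof relies on the particular form of (3), so it does not cover the acyclic group structures of [1].

## Appendix A: Large Clusters Rarely Have Small Values

Here we prove Proposition 1. By scaling, take $\sigma=1$. For $\Lambda>N$ the claim is trivial, so assume $\log N\le\Lambda\le N$. Set
$$\varepsilon=\frac{\log\Lambda}{2\log N}\le\frac12,\qquad\beta=\frac1{8\sqrt\varepsilon}.$$

### A. An informal account

A fixed large subtree collects many independent noise terms, so its value is spread out. A cluster, however, is chosen after the noise is seen, from exponentially many candidates. We introduce a measure of concentration that is at worst additive over such choices, and that improves whenever a cluster branches.

### B. Steepness

Let $\nu$ be a finite measure on $\mathbb R$ with density $f$, mass $|\nu|$ and tail $G(y)=\nu((y,\infty))$. Its **steepness** $J(\nu)$ is the least $a\in[0,\infty]$ such that
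$$f\le a^\varepsilon G^{1-\varepsilon}\quad\text{almost everywhere}.$$
Clearly $J(t\nu)=tJ(\nu)$ for $t>0$, and restricting $\nu$ to $(0,\infty)$ does not increase $J$. Hölder's inequality gives, for any finite measure $\rho$,
$$J(\nu_1+\nu_2)\le J(\nu_1)+J(\nu_2),\qquad J(\nu*\rho)\le J(\nu)|\rho|.\tag{4}$$
The next lemma improves the second bound. It plays the role that Stam's inequality [20] plays for Fisher information.

**Lemma 2.** *For measures $\nu_1,\nu_2$ of finite steepness and any $m_1,m_2>0$,*
$$(m_1+m_2)^\beta J(\nu_1*\nu_2)\le2\max\big\{m_1^\beta J(\nu_1)|\nu_2|,\ m_2^\beta J(\nu_2)|\nu_1|\big\}.$$

*Proof.* By homogeneity and symmetry, assume that $\nu_1,\nu_2$ are the laws of independent variables $X_1,X_2$, and that $m_1=1-\eta$ and $m_2=\eta\le1/2$. Let $a$ be the maximum on the right, and put
$$a_1=a(1-\eta)^{-\beta}\le a_2=a\eta^{-\beta},\qquad\kappa=2\varepsilon\beta\log(1/\eta).$$
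The densities and tails satisfy $f_i\le a_i^\varepsilon G_i^{1-\varepsilon}$. Fix $y$, and write
$$f=\int f_1(y-t)f_2(t)\,dt,\qquad G=\mathbb P(X_1+X_2>y).$$
We must show that $f\le(2a)^\varepsilon G^{1-\varepsilon}$.

For any $\xi$, the event $X_1+X_2>y$ splits according to whether $X_2\le\xi$, or $X_1\le y-\xi$, or neither. Thus $G=I_1+I_2+R(\xi)$, where
$$I_1=\int_{t\le\xi}G_1(y-t)f_2(t)\,dt,\qquad I_2=\int_{t>\xi}f_1(y-t)G_2(t)\,dt,\qquad R(\xi)=G_1(y-\xi)G_2(\xi).$$

*Case 1: $R(\xi)\ge\kappa G$ for some $\xi$.* Then $I_1+I_2\le e^{-\kappa}G$. In the integral for $f$, bound $f_1$ where $t\le\xi$, and bound $f_2$ where $t>\xi$. Hölder's inequality gives
$$f\le a_2^\varepsilon\big(I_1^{1-\varepsilon}+I_2^{1-\varepsilon}\big)\le(2a_2)^\varepsilon e^{-\kappa/2}G^{1-\varepsilon}=(2a)^\varepsilon G^{1-\varepsilon}.$$

*Case 2: $R(t)<\kappa G$ for all $t$.* Choose $\xi$ with $G_2(\xi)=v:=e^{-1/(2\kappa)}$. Then
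$$I_1\le\kappa G\int_{t\le\xi}\frac{f_2(t)}{G_2(t)}\,dt=\kappa G\log(1/v)=\frac G2.$$
Now bound $f_1$ on both sides of $\xi$. Hölder's inequality, followed by $v^\varepsilon\le(v^\varepsilon)^{1-\varepsilon}$ and concavity, gives
$$f\le a_1^\varepsilon\big(I_1^{1-\varepsilon}+v^\varepsilon(G-I_1)^{1-\varepsilon}\big)\le(2a_1)^\varepsilon\big(I_1+v^\varepsilon(G-I_1)\big)^{1-\varepsilon}\le(2a_1)^\varepsilon\Big(\frac{1+v^\varepsilon}2\,G\Big)^{1-\varepsilon}.$$
Put $\gamma=16\varepsilon\beta\eta\le1$. Since $64\varepsilon\beta^2=1$ and $\eta\log(1/\eta)\le1$,
$$\frac\varepsilon{2\kappa}=\frac1{4\beta\log(1/\eta)}\ge\gamma.$$
Hence $(1+v^\varepsilon)/2\le(1+e^{-\gamma})/2\le e^{-\gamma/4}$, and its $(1-\varepsilon)$th power is at most $e^{-\gamma/8}$. Finally, $a_1^\varepsilon\le a^\varepsilon e^{2\varepsilon\beta\eta}=a^\varepsilon e^{\gamma/8}$, and the two factors cancel. ∎

### C. Steepness along the tree

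Fix $0<\lambda\le\Lambda$ and put $\theta=1+\lambda^{-1/2}$. Let $L_u$ be the number of leaves of $\mathcal C_u(\lambda)$, where a single node counts as one leaf. For $k\ge1$, let $\nu_{u,k}$ be the law of $V_u$ restricted to the event $\{V_u>0,\ L_u=k\}$.

**Lemma 3.** *For every node $u$,*
$$Z_u:=\sum_{k\ge1}k^\beta J(\nu_{u,k})\le\theta^{1/\varepsilon}N^{C_1}.$$

*Proof.* The standard Gaussian density $\varphi$ and tail $\bar\Phi$ satisfy $\varphi(a)\le(1+a^+)\bar\Phi(a)$. At $t>0$, the variable $|z_u|$ has density at most $2\varphi(t-|x_u|)$ and tail at least $\bar\Phi(t-|x_u|)$. So at $y>0$ the density of $w_u$ is at most $1+y^{-1/2}$ times its tail. If $\rho$ is the law of $w_u-\lambda$, its restriction to $(0,\infty)$ therefore has steepness at most $\theta^{1/\varepsilon}$.

Give each child $v$ of $u$ the type $k_v=L_v$ if $V_v>0$, and the type $k_v=0$ otherwise. Let $\nu_{v,0}$ be the point mass at zero of size $\mathbb P(V_v\le0)$. By (3), on the event that the children have given types, the law of $V_u$ is the convolution of $\rho$ with the measures $\nu_{v,k_v}$. By (4), we may bound $Z_u$ by summing over the type vectors.

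If all types are zero, then $L_u=1$, and the contribution is at most $\theta^{1/\varepsilon}$. Otherwise $L_u=\sum_vk_v$. Apply Lemma 2 repeatedly to the children of positive type, and (4) to the remaining factors. The contribution is at most
$$2^{D-1}\sum_{v:\,k_v>0}k_v^\beta J(\nu_{v,k_v})\prod_{v'\ne v}|\nu_{v',k_{v'}}|.$$
Since $\sum_{k\ge0}|\nu_{v',k}|=1$, we obtain
$$Z_u\le\theta^{1/\varepsilon}+2^{D-1}\sum_vZ_v.$$
By induction from the leaves, $Z_u\le\theta^{1/\varepsilon}(D2^{D-1})^h$. ∎

Put $H=4h\lambda$ and $m=B^{C_2}$. Call $u$ **high** if $V_u>H$, and **flat** if $0<V_u\le H$ and $L_u\ge m$.

**Lemma 4.** *If $C_2$ is large enough, every node satisfies*
$$\mathbb P(u\text{ flat})\le\max\{N^{-8},\ \mathbb P(u\text{ high})\}.$$

*Proof.* Let $G$ be the tail of $\sum_{k\ge m}\nu_{u,k}$, a measure of steepness at most $m^{-\beta}Z_u$. We may assume $G(0)\ge N^{-8}$. By Lemma 3,
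$$G(0)-G(H)\le H\theta N^{C_1\varepsilon}m^{-\varepsilon\beta}G(0)^{1-\varepsilon}\le H\theta N^{(C_1+8)\varepsilon}m^{-\varepsilon\beta}G(0).$$
Here $H\theta\le16\Lambda^2$, $N^\varepsilon=\sqrt\Lambda$ and $m^{\varepsilon\beta}=\Lambda^{C_2/(8\sqrt2)}$. For large $C_2$ the right side is at most $G(0)/2$. Thus
$$\mathbb P(u\text{ flat})=G(0)-G(H)\le G(H)\le\mathbb P(u\text{ high}).\qquad\blacksquare$$

### D. Proof of Proposition 1

*One level.* Keep $\lambda$ fixed. Fix a node $v$ and one level of $\mathcal T_v$. The nodes on this level have disjoint subtrees, so their states are independent.

First set aside those nodes that are flat with probability at most $N^{-8}$. The probability that any of them is flat is at most $N^{-7}$. For the remaining nodes, Lemma 4 gives
$$\mathbb E\big[2^{\#\text{flat}}\,\mathbf 1\{\text{none is high}\}\big]=\prod_u\big(1+\mathbb P(u\text{ flat})-\mathbb P(u\text{ high})\big)\le1.$$
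Let $q=\lceil8\log_2N\rceil$. By Markov's inequality, the probability that the level has at least $q$ flat nodes and no high node is at most $2N^{-7}$.

*One penalty.* With probability at least $1-2N^{-5}$, this happens for no $v$ and no level. Suppose then that $V_v(\lambda)\le3h\lambda$. By (F2), $\mathcal T_v$ has no high node, so each of its levels has fewer than $q$ flat nodes.

Let $U$ consist of $v$ and the nodes $u\in\mathcal C_v$ with $L_u\ge m$. It is a subtree with top $v$, and all its other nodes are flat. Hence $|U|\le hq$. The rest of $\mathcal C_v$ consists of at most $D|U|$ clusters, each with fewer than $m$ leaves and so at most $hm$ nodes. Therefore
$$V_v(\lambda)\le3h\lambda\quad\Longrightarrow\quad|\mathcal C_v(\lambda)|\le hq(1+Dhm)\le B^C.\tag{5}$$

*All penalties.* Take the grid $\Lambda(1+1/N)^{-j}$, $j\ge0$, down to its first point below $N^{-7}$. It has at most $N^2$ points. With probability at least $1-2N^{-3}-N^{-2}\ge1-1/N$, implication (5) holds on the whole grid and all $|z_u|\ge N^{-3}$.

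On this event $\mu_v\ge w_v/(2h+1)\ge N^{-7}$. If $\mu_v\le\Lambda$, choose a grid point $\lambda$ with $\lambda\le\mu_v\le(1+1/N)\lambda$. By (F1),
$$V_v(\lambda)\le2h\mu_v+N(\mu_v-\lambda)\le3h\lambda,$$
and $\mathcal C_v(\mu_v)\subseteq\mathcal C_v(\lambda)$. Now (5) completes the proof. ∎

## Appendix B: Signals with Long Gaps

Here we prove Theorem 2. The construction repeatedly joins many copies of a small tree, of which only a few are typically selected. Each round doubles a lower bound on the cluster size, while the scale of the cluster's value grows only slightly.

### A. Parameters

Take $\sigma=1$. Until the last step, all values and clusters are evaluated at $\lambda=\Lambda$. We condition on $\|\mathbf g\|_\infty\le3\sqrt{\log N}$. This event has probability at least $1-N^{-2}$, and the coordinates remain independent.

Put $\delta=36\sqrt{\Lambda\log N}$. For $|a|\le\Lambda/2$, the choice $x_u=\sqrt{\Lambda+a-\delta/2}$ ensures that
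$$a-\delta\le w_u-\Lambda\le a.$$
We then say that $u$ is *tuned to $a$*. Nodes that we do not mention have signal zero. A subtree $\mathcal T_u$ with zero signal has $V_u<0$ and contributes nothing to (3).

Set $C_3=10^5+1$ and
$$\ell=300\sqrt{\frac{\log N}{\log\Lambda}},\qquad n=\lfloor c_1\log B\rfloor,\qquad\theta_j=\frac{(1-1/\ell)^j}{10^4h\delta}.$$
Choose $c_1$ so small that $n\le(\ell/16)\log\Lambda$ and $1+2C_3\ell n\le h/4$. For $j\le n$ we have $\theta_j\ge\theta_0\Lambda^{-1/8}$. Since $\Lambda\ge(\log N)^6$,
$$10^5\ell/\theta_j\le C(\log N)^2\Lambda^{5/8}\le\Lambda/2.\tag{6}$$

### B. The doubling step

A *gadget* is a binary tree carrying a signal. Let $X$ be the value $V^+$ of its root. The gadget is *active* if $X>0$. At stage $j$ it is *good* if $\theta_jX\ge1$ and the cluster of its root has at least $2^j$ nodes. Define a number and a probability measure by
$$M_j=\mathbb E[e^{\theta_jX};X>0],\qquad d\Pi_j=M_j^{-1}e^{\theta_jX}\mathbf 1\{X>0\}\,d\mathbb P.$$

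**Lemma 5.** *For each $0\le j\le n$ there is a gadget with at most $1+2C_3\ell j$ levels such that*
$$\text{(a) }\Pi_j(\text{good})\ge\tfrac12,\qquad\text{(b) }\mathbb E_{\Pi_j}[\theta_jX]\le10\ell,\qquad\text{(c) }M_j\ge e^{-C_3\ell}.$$

*Proof.* For $j=0$, take one node tuned to $2/\theta_0$. Suppose that stage $j<n$ is built, and write $\theta=\theta_j$ and $\theta'=\theta_{j+1}$.

*Joining copies.* Let $\pi=M_j/\mathbb Ee^{\theta X}\ge M_j/(M_j+1)\ge e^{-C_3\ell}/2$. Choose $d$ with $200\le2^d\pi<400$. Then $d\le2C_3\ell\le h$. Attach $2^d$ copies of the gadget below a complete binary tree of $d$ levels of *connectors*. Tune every connector except the root to $0$. The root will be tuned to $-t$, where $t$ is chosen next. Let $Y$ be the sum of the values $X$ of the copies.

*Choosing $t$.* Let $Q$ be the law of the copies reweighted by $e^{\theta Y}$ and normalized. Under $Q$ the copies are independent. Each is active with probability $\pi$, and then has law $\Pi_j$. In particular, $\mathbb E_Q[\theta Y]\le4000\ell$.

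Let $\xi$ be an independent exponential variable of mean $\ell/\theta$, and put $\tau=Y-\xi$. Let $\mathcal E$ be the event that at least two copies are good, at most $1000$ are active, and $\theta\xi\ge3$. The two counts are binomial, with means at least $100$ and at most $400$, respectively. Chebyshev's inequality and $\ell\ge300$ show that $\mathcal E$ fails with probability at most $0.03$.

Put $\widetilde M_t=\mathbb E[e^{\theta'(Y-t)};Y>t]$. Since $\theta'=\theta-\theta/\ell$, the density of $\tau$ and the law of the copies given $\tau=t$ are
$$p(t)=\frac\theta\ell\,\frac{e^{\theta t}\widetilde M_t}{\mathbb Ee^{\theta Y}},\qquad d\widetilde\Pi_t=\frac{e^{\theta'(Y-t)}\mathbf 1\{Y>t\}}{\widetilde M_t}\,d\mathbb P.\tag{7}$$
Given $t$, we regard $\mathcal E$ as an event about the copies by setting $\xi=Y-t$. We claim that some $t$ satisfies
$$\widetilde\Pi_t(\mathcal E)\ge\tfrac34,\qquad\mathbb E_{\widetilde\Pi_t}[\theta(Y-t)]\le5\ell,\qquad\theta|t|\le10^5\ell,\qquad p(t)\ge10^{-6}\theta/\ell.$$
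For $t=\tau$, Markov's inequality bounds the failure probabilities of the first three conditions by $0.12$, $0.2$ and $0.05$. The probability that the third holds and the fourth fails is at most $0.2$. These numbers sum to less than one, which proves the claim.

Fix such a $t$. By (6), the root can be tuned to $-t$. By (7) and $Y\ge0$, we have $\widetilde M_t\ge10^{-6}e^{-10^5\ell}$.

*Verifying the conditions.* Let $X'$ be the value of the new gadget. Always $X'\le(Y-t)^+$, so $M_{j+1}\le\widetilde M_t$. On $\mathcal E$, at most $1000d$ connectors join the active copies to the root. Hence
$$X'\ge Y-t-1000d\delta\ge Y-t-0.1/\theta,$$
and in particular $\theta'X'\ge1$. Every non-root connector above a good copy has value at least $1/\theta-d\delta>0$. The new cluster thus contains the clusters of two good copies, so the new gadget is good on $\mathcal E$. Moreover,
$$\mathbb E[e^{\theta'X'};\mathcal E]\ge\tfrac34e^{-0.1}\widetilde M_t\ge\tfrac12\widetilde M_t.$$
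This proves (a). It also gives $M_{j+1}\ge\widetilde M_t/2$, and hence (c). Finally,
$$\mathbb E[\theta'X'e^{\theta'X'}]\le5\ell\widetilde M_t\le10\ell M_{j+1},$$
which is (b). ∎

### C. Proof of Theorem 2

By (a), (b) and Markov's inequality, the last gadget is good and has $\theta_nX\le40\ell$ with $\Pi_n$-probability at least $1/4$. By (c), the actual probability of this event is at least
$$\tfrac14e^{-(C_3+40)\ell}=N^{-o(1)}.$$
On this event $X\le\Lambda/2$, by (6).

Give the first $\lfloor h/2\rfloor$ levels of $\mathcal T$ the signal $2\sqrt\Lambda$. Their weights exceed $\Lambda$, so they belong to $S_\lambda$ for all $\lambda\le\Lambda$. Each node on the next level gets signal zero and one copy of the last gadget below it. There are at least $N^{1/3}$ independent copies. Allowing for the initial conditioning, with probability at least $1-1/N$ some node $u$ on that level has
$$V_u(\Lambda)\le9\log N-\Lambda+\Lambda/2<0,\qquad|\mathcal C_u(\Lambda)|\ge2^n.$$
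Then $\lambda=t_u$ lies in $(0,\Lambda)$. The sets $S_\lambda$ and $\mathcal C_u(\lambda)$ are disjoint, and both $S_\lambda$ and $S_\lambda\cup\mathcal C_u(\lambda)$ solve (2). By (F1),
$$\Delta(\lambda)\ge|\mathcal C_u(\lambda)|\ge|\mathcal C_u(\Lambda)|\ge2^n\ge B^c.\qquad\blacksquare$$

## Appendix C: Dynamic Programming in a Band

Here we prove Theorem 3.

### A. Proximity

**Lemma 6.** *Let $\lambda=\lambda_{K'}\le\bar\lambda$ and $s=s(\bar\lambda)$. Some optimal support for the budget $K'$ differs from $S_\lambda$ in at most $2s^2+\Delta(\lambda)$ nodes.*

*Proof.* Write $r=r_\lambda$. By (F3), $|S_\lambda|<K'\le|\bar S_\lambda|$. Add the nodes of $\bar S_\lambda\setminus S_\lambda$ to $S_\lambda$ in depth-first preorder, stopping at a rooted subtree $P$ with $K'$ nodes. Let $A$ be the path from the root to the last node added.

The set $P'=S_\lambda\cup A\cup(\bar S_\lambda\setminus P)$ is also a rooted subtree. Indeed, an added node that has a descendant in $\bar S_\lambda\setminus P$ must lie on $A$. Since $P\cup P'=\bar S_\lambda$ maximizes $r$,
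$$r(P)=r(\bar S_\lambda)-r(P')+r(S_\lambda\cup A)\ge r(S_\lambda)-h\lambda.$$

Among the optimal supports of size $K'$, choose $S$ closest to $S_\lambda$. It too satisfies $r(S)\ge r(S_\lambda)-h\lambda$. Call the components of $S\setminus S_\lambda$ *added pieces*, and those of $S_\lambda\setminus S$ *removed pieces*. Applying any subfamily of these changes to $S_\lambda$ gives a rooted subtree. Each change therefore alters $r$ by an amount in $[-h\lambda,0]$.

An added piece with top $u$ has $V_u\le0$. A removed piece with top $u$ is $\mathcal C_u$, so $0<V_u\le h\lambda$. By Lemma 1, every piece has at most $s$ nodes.

Suppose there were $s$ pieces of each kind. Let $a_0,\dots,a_s$ and $a'_0,\dots,a'_s$ be the partial sums of their sizes, named so that $a_s\le a'_s$. For each $i$, take the least $j$ with $a'_j\ge a_i$. The $s+1$ differences $a'_j-a_i$ lie in $\{0,\dots,s-1\}$, so two coincide. This gives nonempty families of added and removed pieces with equal total size. Undoing them in $S$ preserves its size and does not lower its weight, which contradicts the choice of $S$.

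So the pieces of one kind contain fewer than $s^2$ nodes in total. The totals of the two kinds differ by $K'-|S_\lambda|\le\Delta(\lambda)$, and the lemma follows. ∎

### B. Value update rule

First compute the functions $V_u$ from the leaves upward by (3), merging sorted lists of breakpoints. By (F1), $V_u$ has at most $|\mathcal T_u|$ linear pieces. These functions give all $t_u$, $e_u$, $\mu_u$ and $|\mathcal C_u(\mu_u)|$. From them we obtain the relaxation order, the gaps and $W$.

Let $u$ have children $v_1,\dots,v_d$, and put $\mathcal T_{u,i}=\{u\}\cup\mathcal T_{v_1}\cup\dots\cup\mathcal T_{v_i}$. Among the first $k$ nodes of $\mathcal T_{u,i}$ in the relaxation order, let $j_{u,i}(k)$ be the number that lie in $\mathcal T_{v_i}$.

Starting from $\Psi_{u,0}(1)=w_u$, compute for $1\le k\le|\mathcal T_{u,i}|$
$$\Psi_{u,i}(k)=\max_{|j-j_{u,i}(k)|\le2W}\big\{\Psi_{u,i-1}(k-j)+\Psi_{v_i}(j)\big\}.\tag{8}$$
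Here $\Psi_v$ is the last table at $v$, extended by $\Psi_v(0)=0$, and undefined entries are $-\infty$. Without the restriction on $j$, this is the recursion of [1], [6].

### C. Correctness

Every finite entry is the weight of a subtree of the indicated size. Hence $\Psi_{\rm root}(K')\le F(K')$.

For $K'\ge K$, let $\lambda=\lambda_{K'}\le\lambda_K$, and take the optimal support $S$ from Lemma 6 with $\bar\lambda=\lambda_K$. For $u\in S$, put $k=|S\cap\mathcal T_{u,i}|$ and $j=|S\cap\mathcal T_{v_i}|$. Define $k'$ and $j'$ in the same way from $S_\lambda$.

Since $S_\lambda$ is an initial segment of the relaxation order, $j'=j_{u,i}(k')$. The function $j_{u,i}$ is $1$-Lipschitz, so
$$|j-j_{u,i}(k)|\le|j-j'|+|k-k'|\le2W.$$
Every split used by $S$ is thus allowed in (8). Induction from the leaves gives $\Psi_{\rm root}(K')\ge w(S)=F(K')$.

### D. Running time

Since $\sum_u|\mathcal T_u|\le Nh$, the functions $V_u$, the induced orders and the numbers $j_{u,i}(k)$ take time $O(Nh)$. The tables have $O(Nh)$ entries, each costing $O(W)$. Storing the maximizing $j$ allows backtracking in time $O(K')$.

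On the event of Proposition 1, the proof of Theorem 1 gives $W\le B^C$ for every $K$ with $\lambda_K\le\Lambda\sigma^2$. This completes the proof of Theorem 3. ∎
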